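# A NOTE ON THE RISK OF THE FIXED POINT DECONVOLUTION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Duval's $L_p$ risk bounds for density deconvolution when the noise has an atom of mass $1-\alpha>\frac12$ at the origin. One exponential moment bounds the pointwise risk of the wavelet threshold estimator by an explicit function. One integral over the level sets of that function gives the dense, critical and sparse rates, and a telescoping sum performs the deconvolution. No result from the theory of thresholding and no concentration inequality is quoted. The whole range of parameters is covered, and the extra factor $\log n$ of the critical case is reduced to $(\log n)^{1/p}$.

**Keywords.** Density deconvolution. Hard thresholding. Besov spaces.

**AMS Classification.** 62G07, 62G20, 42C40.

## 1. INTRODUCTION

**1.1. Statistical setting.** Let $X_1,\dots,X_n$ be i.i.d. vectors of $\mathbb R^d$ with unknown density $f$. The data are $Y_i=X_i+\varepsilon_i$, where the errors are i.i.d., independent of $(X_i)$, and have the known law

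$$G(dx)=(1-\alpha)\,\delta_0(dx)+\alpha\, g(x)\,dx,\qquad 0\le\alpha<\tfrac12. \tag{H1}$$

Here $\delta_0$ is the Dirac mass at the origin and $g$ is a density. Each $Y_i$ has density $P=f\star G$.

In ordinary deconvolution the noise slows down the rates of convergence (Fan [7]). This does not happen in the partially contaminated model, which goes back to Hesse [10]. Lepski and Willer proved lower bounds for this model in [14] and built adaptive kernel estimators in [15].

Duval [6], following an idea of [5], estimates $P$ by wavelet thresholding and recovers $f$ by a fixed point iteration. Theorem 1 of [6] bounds the $L_p$ risk of both steps over Besov balls. Its proof checks, with the inequalities of Rosenthal and Bernstein, the hypotheses of the maxiset theory of Kerkyacharian and Picard [12], and most of the work is done inside that theory. Direct analyses of thresholding are due to Donoho *et al.* [3, 4] and Delyon and Juditsky [1]; see also Härdle *et al.* [9].

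This note proves both parts of Duval's theorem. Apart from elementary integration theory, the only input is the description of Besov spaces by wavelet coefficients, which [6] takes as an equivalent definition. The printed statement needs three clarifications in order to be true, and they are explained in Section 3.2.

**1.2. Proof strategy.** Let $\tau$ be the order of the threshold, and let $b_j(x)$ be the sum of the absolute values of the terms of level $j$ in the wavelet series of $P(x)$. Up to a constant factor and a term of order $\tau$, the risk at $x$ is at most

$$W(x)=\sum_{j\ge0}\min\{b_j(x),\,\tau2^{jd/2}\}.$$

Cutting this series in two bounds the measure of $\{W>u\}$, and integrating in $u$ gives the rate. The result depends on the domain of the loss only through its volume. It is therefore unaffected by translations, and so it passes through a convolution.

The individual devices are not new. Comparing the error on a coefficient with the minimum of its size and the threshold is the idea of Donoho and Johnstone [2], and inequality (11) below is a variant of a lemma of Delyon and Juditsky [1]. Integrating a pointwise risk bound over level sets is the method of Kerkyacharian *et al.* [11], Goldenshluger and Lepski [8] and Lepski and Willer [15] for kernel selection rules. The factor $(\log n)^{1/p}$ appears in [8]. Cutting at a frequency that depends on the height $u$ is a classical way to get weak type inequalities (see *e.g.* Ledoux [13]). Our contribution is to combine these devices so that the other steps of the usual proofs are no longer needed.

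## 2. ESTIMATION OF $f$

**2.1. Preliminary on Besov spaces and wavelets.** We write $\|\cdot\|_r$ for the norm of $L_r(\mathbb R^d)$ and $|D|$ for the Lebesgue measure of $D$. Let $1\le\pi<\infty$ and $s=m+a$, with $m\ge0$ an integer and $0<a\le1$. With $\Delta_yh=h(\cdot-y)-h$, set

$$\|h\|_{\mathcal B^s_{\pi\infty}}=\|h\|_\pi+\sum_{|\nu|=m}\Big(\|\partial^\nu h\|_\pi+\sup_{y\ne0}|y|^{-a}\|\Delta_y^2\partial^\nu h\|_\pi\Big).$$

The class $\mathcal G(s,\pi,M)$ consists of the densities on $\mathbb R^d$ for which this norm is at most $M$.

Let $(\psi_{jk})$ be an orthonormal wavelet basis of $L_2(\mathbb R^d)$. The index $j\ge0$ is the level, $k$ records position and type, and the scaling functions are included in level $0$.

**Assumption 1.** *There is $\sigma>0$ such that, for $0<s<\sigma$ and $1\le\pi<\infty$, the following hold with some constant $L$.*

- *The basis is localized:*
$$\sup_x\sum_k|\psi_{jk}(x)|\le L2^{jd/2},\qquad \|\psi_{jk}\|_1\le L2^{-jd/2}. \tag{1}$$
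- *Every $h\in\mathcal B^s_{\pi\infty}$ is the sum in $L_\pi$ of its wavelet series, and*
$$\Big(\sum_k|\langle h,\psi_{jk}\rangle|^\pi\Big)^{1/\pi}\le L\,\|h\|_{\mathcal B^s_{\pi\infty}}\,2^{-j(s+d/2-d/\pi)}. \tag{2}$$

The regular, compactly supported tensor product bases used in [6] satisfy this assumption, and so do regular rapidly decreasing ones. Indeed, (1) follows by scaling, and (2) is the direct half of the wavelet characterization of Besov spaces (Meyer [16], Chapters 2 and 6). The unconditionality and super-concentration properties assumed in [6] are not needed.

**2.2. Construction of the estimator.** For $n\ge2$ and $\kappa>0$, put

$$\ell=\log\sqrt n,\qquad \tau=\sqrt{\ell/n}\le1,\qquad \eta=\kappa\tau,$$

and let $J\ge0$ be an integer with

$$2^{-d-1}\le 2^{Jd}\tau^2\le1. \tag{3}$$

Any other fixed positive lower bound in (3) would do. The estimator of $P$ is

$$\widehat P(x)=\sum_{j=0}^J\sum_k\widehat\gamma_{jk}\mathbf 1_{\{|\widehat\gamma_{jk}|\ge\eta\}}\psi_{jk}(x),\quad x\in\mathbb R^d,\qquad \widehat\gamma_{jk}=\frac1n\sum_{i=1}^n\psi_{jk}(Y_i). \tag{4}$$

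By (1), only finitely many terms are nonzero.

Let $\mu=\delta_0-G$, a signed measure of total variation at most $2\alpha$. Starting from $\widehat P$, $K$ iterations of the map $h\mapsto\widehat P+\mu\star h$ produce Duval's estimator

$$\widehat f_K=H_K\star\widehat P,\qquad H_K=\sum_{k=0}^K\mu^{\star k},\qquad \mu^{\star0}=\delta_0. \tag{5}$$

**2.3. An upper bound.** Let $A=\sup_{j,k}2^{-jd/2}\|\psi_{jk}\|_\infty$, which is at most $L$. Let $B$ be the supremum of $\|h\|_\infty$ over $\mathcal G(s,\pi,M)$, which is finite for $s>d/\pi$ by Lemma 1 below. Define

$$\delta=\min\Big\{\frac{s}{2s+d},\ \frac{s+d/p-d/\pi}{2(s+d/2-d/\pi)}\Big\},\qquad
r_n=\Big(\frac{\log n}{n}\Big)^{\delta}\times\begin{cases}1&\text{if }\pi\ne\frac{dp}{2s+d},\\[2pt](\log n)^{1/p}&\text{if }\pi=\frac{dp}{2s+d}.\end{cases}$$

**Theorem 1.** *Let Assumption 1 hold, with $1\le\pi\le p<\infty$ and $d/\pi<s<\sigma$. Let $D\subset\mathbb R^d$ have finite measure, and let*

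$$\kappa\ge4\max\{pA,\sqrt{pB}\}. \tag{6}$$

*There is a constant $C$, depending only on $s,\pi,p,M,d,L,\kappa$ and $|D|$, such that the following hold for every $n\ge2$.*

1. *For i.i.d. observations with density $P$,*
$$\sup_{P\in\mathcal G(s,\pi,M)}\big(\mathbb E\|\widehat P-P\|^p_{L_p(D)}\big)^{1/p}\le Cr_n. \tag{7}$$

2. *Under* (H1), *for every integer $K\ge0$,*
$$\sup_{f\in\mathcal G(s,\pi,M)}\big(\mathbb E\|\widehat f_K-f\|^p_{L_p(D)}\big)^{1/p}\le C\max\Big\{\frac{1-(2\alpha)^{K+1}}{1-2\alpha}\,r_n,\ (2\alpha)^{K+1}M\Big\}. \tag{8}$$

In [6], the set $D$ is compact and $\log n$ stands in place of $(\log n)^{1/p}$. The proof is given in Section 4.

## 3. DISCUSSION

**3.1. Comparison with earlier proofs.** The proof in [6] calls on Theorems 5.1 and 6.1 and Corollary 5.1 of [12]. The direct proofs in [4, 9] sort the coefficients into four groups, according to whether the true and the empirical coefficient are large or small. They use both a moment inequality and a deviation inequality, and they bound the truncation bias separately. The arguments of [1, 3] replace the four groups by a deterministic bound, and then evaluate the risk through Besov sequence norms. The results of [8, 15] cover more general classes, but they concern other estimators and require the analysis of a bandwidth selection rule.

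The present proof saves work at four places.

- All the probability is in one exponential moment, computed at a single value of the parameter.
- The levels above $J$ obey the same bound as the others, so there is no bias term to compare with the rate.
- The three regimes are the three behaviours of $\int u^{p-q-1}du$, for one exponent $q$. The cases $p<2$ and $\pi=1$ need no special treatment.
- A telescoping identity in $L_p$ replaces the contraction argument in the Besov space.

**3.2. On the statement of the theorem.** Numbers quoted from [6] refer to the version hal-01199599v2.

*The constants.* Part (2) of Theorem 1 in [6] describes a constant $C$ that is missing from its display, and we have restored it. Lemma 3 of [6] proposes $\kappa=cr$ with $c^2\ge8(B+cA/3)$, writing $M$ and $\|\psi\|_\infty$ for $B$ and $A$, and leaves $r$ unspecified. Such a $c$ is at least $\max\{8A/3,\sqrt{8B}\}$, so (6) holds for every $r\ge3p/2$.

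*The resolution level.* The statement in [6] displays only the upper bound in (3), while its proof takes $2^{Jd}=n/\log n$. That choice, rounded down, satisfies (3). Some lower bound is needed, since a fixed $J$ gives an inconsistent estimator. Remark 1 covers smaller values of $J$.

*The estimator outside $D$.* In [6], $\widehat P$ is written only on $D$, but the convolution (5) uses its values elsewhere. Moreover, inequality (29) of [6] applies Young's inequality in $L_p(D)$, whose norm is not translation invariant. We define $\widehat P$ by the same formula on all of $\mathbb R^d$, and Section 4.3 replaces that step. Extending by zero, or keeping only the compactly supported wavelets that meet $D$, would make part 2 false, as the following example shows.

Take $d=1$, $D=[0,1]$ and $\alpha>0$. Let $\widetilde P$ satisfy (7) and vanish outside a fixed interval $[-R,R]\supset D$. Fix $z>R+1$, let $g$ be uniform on $[z,z+1]$, and let $f$ be a smooth density supported in $[-z,1-z]$, with $M$ large enough. On $D$, the function $f$ vanishes while $P=\alpha\, g\star f$ does not. The measure $H_K-(\sum_{k\le K}\alpha^k)\delta_0$ is carried by $[z,\infty)$, so $H_K\star\widetilde P=(\sum_{k\le K}\alpha^k)\widetilde P$ on $D$. The risk of this estimator is thus at least $\|P\|_{L_p(D)}-Cr_n$ for every $K$. The right side of (8), on the other hand, tends to $0$ as $n,K\to\infty$.

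## 4. PROOFS

Throughout, $C$ is a changing constant with the dependence allowed in Theorem 1, and $\beta=s-d/\pi>0$. Pointwise statements hold almost everywhere.

**4.1. Preliminary.** For $P\in\mathcal G(s,\pi,M)$, set

$$\gamma_{jk}=\langle P,\psi_{jk}\rangle,\qquad b_j=\sum_k|\gamma_{jk}\psi_{jk}|,\qquad W=\sum_{j\ge0}\min\{b_j,\tau2^{jd/2}\}.$$

**Lemma 1.** *We have*

$$\|b_j\|_\infty\le L^2M2^{-j\beta},\qquad \|b_j\|_\pi\le L^2M2^{-js}. \tag{9}$$

*In particular, $B\le L^2M/(1-2^{-\beta})$.*

*Proof.* By (1) and Hölder's inequality,

$$b_j\le L2^{jd/2}\sup_k|\gamma_{jk}|,\qquad b_j^\pi\le(L2^{jd/2})^{\pi-1}\sum_k|\gamma_{jk}|^\pi|\psi_{jk}|.$$

Integrate the second inequality using (1), then apply (2) to both. The bound on $B$ follows from $P\le\sum_jb_j$. $\square$

**4.2. Proof of part 1 of Theorem 1.** The first lemma bounds the pointwise risk by $W$, and the second integrates $W$.

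**Lemma 2.** *We have $\big(\mathbb E|\widehat P(x)-P(x)|^p\big)^{1/p}\le C\,(W(x)+\tau)$ on $\mathbb R^d$.*

*Proof.* Fix $j\le J$ and $k$, and drop these indices for the moment. Put $\xi=\widehat\gamma-\gamma$ and $Z=(2|\xi|-\eta)_+$.

Let $t=4p\ell/\eta$, so that $t/n=4p\tau/\kappa$. By (3) and (6), the variables $U_i=t\psi_{jk}(Y_i)/n$ satisfy

$$|U_i|\le\frac{4pA}{\kappa}\le1,\qquad \mathbb EU_i^2\le\frac{16p^2\tau^2B}{\kappa^2}\le\frac{p\ell}{n}.$$

Since $e^u\le1+u+u^2$ on $[-1,1]$, we get $\mathbb Ee^{\pm U_i}\le\exp(\pm\mathbb EU_i+p\ell/n)$. As $t\xi=\sum_i(U_i-\mathbb EU_i)$, independence gives $\mathbb Ee^{t|\xi|}\le2e^{p\ell}$. The inequality $u_+\le e^u$ gives $(tZ/(2p))^p\le e^{t|\xi|-2p\ell}$. Hence

$$(\mathbb EZ^p)^{1/p}\le\frac{4p}{t}\,e^{-\ell}=\frac{\eta}{\ell\sqrt n}\le C\tau^2. \tag{10}$$

Next, we claim that

$$\big|\widehat\gamma\,\mathbf 1_{\{|\widehat\gamma|\ge\eta\}}-\gamma\big|\le\min\{|\gamma|,2\eta\}+Z. \tag{11}$$

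The left side is always at most $|\xi|+\eta\le2\eta+Z$. If $|\widehat\gamma|<\eta$, it equals $|\gamma|$. Otherwise it equals $|\xi|$, and $\eta\le|\gamma|+|\xi|$ gives $|\xi|\le|\gamma|+2|\xi|-\eta\le|\gamma|+Z$. This proves (11).

By (11) and (1), a level $j\le J$ contributes to $|\widehat P-P|$ at most

$$C\min\{b_j,\tau2^{jd/2}\}+\sum_kZ_{jk}|\psi_{jk}|.$$

A level $j>J$ contributes at most $b_j$. This too is at most $C\min\{b_j,\tau2^{jd/2}\}$, because $b_j\le L^2M\le C\tau2^{jd/2}$ by (9) and (3). Therefore

$$|\widehat P(x)-P(x)|\le CW(x)+\sum_{j\le J}\sum_kZ_{jk}|\psi_{jk}(x)|.$$

By Minkowski's inequality, (10), (1) and (3), the double sum has $L_p(\mathbb P)$ norm at most $C\tau^22^{Jd/2}\le C\tau$. $\square$

**Lemma 3.** *We have $\|W\|_{L_p(D)}\le Cr_n$.*

*Proof.* Set

$$q=\frac{\pi(2s+d)}{d},\qquad \rho=\tau^{2s/(2s+d)},\qquad T=\tau^{2\beta/(2\beta+d)},$$

so that $\tau\le\rho\le T\le1$. For any $v>0$, cut the series $W$ at $2^j=v$ and put $R_v=\sum_{2^j>v}b_j$. Summing geometric series and using (9),

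$$W\le C_0\tau v^{d/2}+R_v,\qquad \|R_v\|_\infty\le Cv^{-\beta},\qquad \|R_v\|_\pi\le Cv^{-s}.$$

The choice $v=\tau^{-2/(2\beta+d)}$ shows that $W\le C_1T$ for a constant $C_1\ge1$. Given $u>0$, choose instead $v$ with $C_0\tau v^{d/2}=u/2$. Markov's inequality yields

$$|\{W>u\}|\le|\{R_v>u/2\}|\le Cu^{-\pi}(\tau/u)^{2s\pi/d}=C(\rho/u)^q.$$

Consequently,

$$\int_DW^p\le|D|\rho^p+C\rho^q\int_\rho^{C_1T}u^{p-q-1}\,du\le C\begin{cases}\rho^p&\text{if }p<q,\\ \rho^p\log n&\text{if }p=q,\\ \rho^qT^{p-q}&\text{if }p>q.\end{cases} \tag{12}$$

It remains to identify the exponents. The second entry in the definition of $\delta$ is $(\beta+d/p)/(2\beta+d)$. It decreases in $p$ and equals $s/(2s+d)$ at $p=q$. Thus $\rho^p=\tau^{2p\delta}$ for $p\le q$, while for $p>q$

$$\rho^qT^{p-q}=\tau^{\frac{2(q\beta+d)}{2\beta+d}+\frac{2(p-q)\beta}{2\beta+d}}=\tau^{2p\delta}.$$

Finally, $\tau^2\le(\log n)/n$, and $p=q$ means $\pi=dp/(2s+d)$. So the right side of (12) is at most $Cr_n^p$. $\square$

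Raise the inequality of Lemma 2 to the power $p$ and integrate over $D$. Since $\tau\le Cr_n$, Lemma 3 gives (7). $\square$

**Remark 1.** If only the upper bound in (3) holds, keep the levels $j>J$ apart. By (9) and Hölder's inequality, $\|b_j\|_p\le C2^{-j(\beta+d/p)}$, so the theorem holds with $r_n+2^{-J(\beta+d/p)}$ in place of $r_n$. The proof of part 1 also applies without change to a boundary corrected basis of $L_2(D)$, with Assumption 1 read on $D$.

**4.3. Completion of the proof of Theorem 1.** Let $f\in\mathcal G(s,\pi,M)$. Convolution with the probability measure $G$ commutes with derivatives and differences, and it does not increase $L_\pi$ norms. Hence $P=f\star G\in\mathcal G(s,\pi,M)$, and part 1 applies.

Since $G=\delta_0-\mu$, the sum $H_K\star G$ telescopes to $\delta_0-\mu^{\star(K+1)}$. Therefore

$$\widehat f_K-f=H_K\star(\widehat P-P)-\mu^{\star(K+1)}\star f.$$

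For the first term, use Minkowski's integral inequality and then (7) on each translate $D-y$. These sets all have measure $|D|$, so the same constant serves for all of them:

$$\begin{aligned}\big(\mathbb E\|H_K\star(\widehat P-P)\|_{L_p(D)}^p\big)^{1/p}&\le\int\big(\mathbb E\|\widehat P-P\|^p_{L_p(D-y)}\big)^{1/p}\,|H_K|(dy)\\&\le Cr_n\sum_{k=0}^K(2\alpha)^k=C\,\frac{1-(2\alpha)^{K+1}}{1-2\alpha}\,r_n.\end{aligned}$$

For the second term, $p\ge\pi$ and Lemma 1 give $\|f\|_p\le\max\{\|f\|_\pi,\|f\|_\infty\}\le CM$. Hence

$$\|\mu^{\star(K+1)}\star f\|_p\le(2\alpha)^{K+1}\|f\|_p\le C(2\alpha)^{K+1}M.$$

Adding the two bounds proves (8). $\square$

## REFERENCES

[1] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 3:215–228.

[2] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455.

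[3] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B*, 57:301–369.

[4] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, 24:508–539.

[5] Duval, C. (2013). Nonparametric estimation of a renewal reward process from discrete data. *Math. Methods Statist.*, 22:28–56.

[6] Duval, C. (2017). A note on a fixed point method for deconvolution. *Statistics*, 51:347–362. Preprint hal-01199599v2.

[7] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272.

[8] Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, 159:479–543.

[9] Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*. Lecture Notes in Statistics 129. Springer.

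[10] Hesse, C. H. (1995). Deconvolving a density from partially contaminated observations. *J. Multivariate Anal.*, 55:246–260.

[11] Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields*, 121:137–170.

[12] Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test*, 9:283–344.

[13] Ledoux, M. (2003). On improved Sobolev embedding theorems. *Math. Res. Lett.*, 10:659–669.

[14] Lepski, O. V. and Willer, T. (2017). Lower bounds in the convolution structure density model. *Bernoulli*, 23:884–926.

[15] Lepski, O. V. and Willer, T. (2019). Oracle inequalities and adaptive estimation in the convolution structure density model. *Ann. Statist.*, 47:233–287.

[16] Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.
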